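# A necessary and sufficient condition for the consistency of least squares cross-validation in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the scalar bandwidth of a kernel density estimator on $\mathbb R^d$, or the resolution level of a wavelet projection estimator, be chosen by unrestricted least squares cross-validation. For radially nonincreasing kernels with mild decay, and for all the usual scaling functions, we prove that the estimator is $L^1$ consistent if and only if the integrals of $|\hat f|^2$ over dyadic shells tend to zero. Nothing else is assumed about the density $f$. The condition holds for every square integrable density and for some others, and it fails for the $\chi^2_1$ and arcsine densities. We also find the asymptotic size of the selected bandwidth in several cases of failure, and give a data-dependent restriction that makes the method consistent for every density.

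*Keywords:* Cross-validation; Integrated squared error; Wavelet projections; Kernel density estimators; Unbounded densities

## 1. Introduction

A linear density estimator $f_{n,h}$, of convolution or of wavelet projection type, depends on a smoothing parameter $h$. The classical way to choose it from the data is the least squares cross-validation of Rudemo (1982) and Bowman (1984), adapted to wavelets by Tribouley (1995). It minimizes an unbiased estimate of the mean of
$$R_n(h)=\|f_{n,h}\|_2^2-2\int f_{n,h}f,$$
which is the integrated squared error less $\|f\|_2^2$.

Hall (1983) proved that the method is asymptotically optimal for smooth densities, and Stone (1984) did so for all bounded densities on the line; see also Nolan and Pollard (1987). Later oracle inequalities, such as those of Lerasle (2012) and Celisse (2014), require at least $f\in L^2$. In the other direction, Devroye (1989) showed that the cross-validated kernel estimator is not even $L^1$ consistent for monotone densities with a pole stronger than $x^{-3/4}$. To our knowledge, the set of densities for which the method is consistent has not been determined.

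Giné and Madych (2014) used the Pythagorean theorem to explain why limit theorems for the integrated squared error of projection estimators need no smoothness. They proved such theorems for $f\in L^p$, $p>2$, the hypothesis used for kernels by Giné and Mason (2004). Our starting point is that both $R_n$ and the Pythagorean theorem survive when $f\notin L^2$, although the integrated squared error is then infinite. If $P_j$ is the projection onto the $j$-th space of a multiresolution analysis, every density satisfies
$$\|P_{j+1}f\|_2^2-\|P_jf\|_2^2=\|P_{j+1}f-P_jf\|_2^2. \tag{1}$$
Thus an extra level gains the amount (1) and costs a variance of order $2^{jd}/n$. Since consistency requires $2^{jd}/n\to0$, what should matter is whether the terms (1) tend to zero, and not whether they are summable.

We prove that this is so. For radially nonincreasing kernels that are $O(|x|^{-d-1})$ and bounded, and for the scaling functions described in Section 2, the cross-validated estimator converges to $f$ in $L^1$, almost surely or in probability, if and only if
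$$\lim_{j\to\infty}\int_{2^j<|\xi|\le 2^{j+1}}|\hat f(\xi)|^2\,d\xi=0 \tag{2}$$
(Theorem 2). The same holds for the unobservable minimizer of $R_n$. So (2) marks the limit of the squared error criterion itself.

For a nonincreasing density on $(0,\infty)$, condition (2) says that $x^{1/2}f(x)\to0$ as $x\downarrow0$. The critical exponent is therefore $1/2$, which is the singularity produced by a nondegenerate critical point of a smooth transformation. For example, if the observations are squares of standard normal variables and the kernel is Gaussian, then $n$ times the selected bandwidth tends almost surely to $\sqrt\pi$, and the $L^1$ error tends to a positive constant.

Convolution kernels have no identity like (1), and their gain need not be monotone in $h$. Section 2 supplies a Tauberian substitute. Section 3 bounds the random error of the criterion with constants that do not depend on the law. Section 4 contains the main theorem and a universally consistent modification of the method. Section 5 describes the selected bandwidth more precisely; for the Gaussian kernel it does so for every atomless law. Bandwidth vectors or matrices, and convolution kernels that change sign, are not treated.

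## 2. A property of the energy of a smoothed density

Let $X_1,X_2,\dots$ be independent with common atomless law $\mu$ on $\mathbb R^d$. The density of $\mu$, if there is one, is denoted by $f$. Put $\Phi(x)=(1+|x|)^{-d-1}$ and
$$K_h(x,y)=h^{-d}K(x/h,y/h),\qquad f_{n,h}=\frac1n\sum_{i=1}^nK_h(\cdot,X_i),\qquad f_h=Ef_{n,h},\qquad h\in\mathcal H .$$
We consider two cases.

*Convolution case.* Here $K(x,y)=K(x-y)$, where $K$ is a probability density, is a nonincreasing function of $|x|$, and satisfies $K\le C\Phi$. We take $\mathcal H=(0,\infty)$.

*Wavelet case.* Here $K(x,y)=\sum_{k\in\mathbb Z^d}\phi(x-k)\phi(y-k)$, where $\phi$ is the tensor power of a real, bounded, orthonormal scaling function. As in Giné and Madych (2014), $\int\phi=1$, $\sum_k\phi(\cdot-k)=1$, and $\phi$ decays faster than every power. We also require
$$\|\phi(\cdot+t)-\phi\|_2\le C|t|^{2\epsilon}\quad\text{for some }\epsilon\in(0,1/2].$$
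The Haar, Daubechies, Battle–Lemarié and Schwartz class Meyer functions all qualify. We take $\mathcal H=\{2^{-j}:j\in\mathbb Z\}$, and in this case we always assume that $\mu$ has a density. Recall from Section 2 of that paper that $\int K(x,y)\,dy=1$ and that $|K(x,y)|\le C_q(1+|x-y|)^{-q}$ for every $q$.

In both cases $f_h\to f$ in $L^1$ as $h\to0$, and also in $L^2$ if $f\in L^2$. Unless otherwise indicated, the constants $c,C$, and those implicit in $\asymp$, do not depend on $\mu$, $n$ or $h$.

Define
$$K^*(x,y)=\int K(z,x)K(z,y)\,dz,\qquad D(x)=K^*(x,x),\qquad L=2K-K^*,$$
$$G(h)=\iint L_h\,d\mu\,d\mu,\qquad \rho(h)=\int D(x/h)\,d\mu(x).$$
We have $c\le D\le C$. The lower bound follows from $\int K(z,x)\,dz=1$, the decay of $K$ and the Cauchy–Schwarz inequality. In the wavelet case $L=K^*=K$. In the convolution case $K^*=K*K$ is again radially nonincreasing and at most $C\Phi$, and $\rho(h)$ equals the constant $\rho=\|K\|_2^2$.

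Let $\hat\mu(\xi)=Ee^{i\xi\cdot X_1}$ and $\nu(d\xi)=(2\pi)^{-d}|\hat\mu(\xi)|^2d\xi$. For $r>0$ and $j\in\mathbb Z$ put
$$N(r)=\nu\{|\xi|\le r\},\qquad N_j=N(2^j),\qquad b_j=N_{j+1}-N_j,\qquad B=\limsup_{j\to\infty}b_j .$$
Condition (2) is $B=0$. For a function $k$ on $\mathbb R^d$ write $k^h(x,y)=k((x-y)/h)$. For a function $k$ of two variables write $Ek=Ek(X_1,X_2)$. Set $Q(h)=E\Phi^h$.

The first lemma is of a kind familiar in the Fourier analysis of measures; see e.g. Strichartz (1990).

**Lemma 1.** *If $c1_{\{|x|\le c\}}\le k\le C\Phi$, then $Ek^h\asymp Q(h)\asymp h^dN(1/h)$. Moreover,*
$$\sup_x\int\Phi^h(x,y)\,d\mu(y)\le CQ(h)^{1/2}.$$

**Proof.** Let $p_i$, $i\in\mathbb Z^d$, be the masses of the cubes of a grid whose cubes have diameter $ch$. By Young's inequality,
$$c\sum_i p_i^2\le Ek^h\le CQ(h)\le C\sum_{i,l}\Phi(i-l)p_ip_l\le C\sum_i p_i^2 .$$
The supremum in the statement is at most $C\max p_i\le CQ(h)^{1/2}$.

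Now apply Parseval's formula to $Ek^h$. A Gaussian $k$ gives $h^dN(1/h)\le CQ(h)$. A nonnegative Schwartz function $k$, with $k(0)>0$ and $\hat k$ supported in the unit ball, gives the reverse inequality. □

We have $Q\le1$, $Q(h)\le Q(2h)\le CQ(h)$, and $Q(0+)=0$ because $\mu$ has no atoms. Hence
$$|G(h)|\le CN(1/h)\le Ch^{-d},\qquad N_{j+1}\le CN_j,\qquad N_j=o(2^{jd})\ \text{ as }j\to\infty. \tag{3}$$
The role of (1) will be played by the increments of the running maximum of $G$:
$$S_j=\sup\{G(h):h\in\mathcal H,\ h\ge2^{-j}\},\qquad s_j=S_{j+1}-S_j,\qquad \sigma=\limsup_{j\to\infty}s_j .$$
By (3), $0\le S_j\le CN_j$.

**Theorem 1.** *In both cases, for every density $f$:*

(a) $\sum_{l\le j}N_l\le C\sum_{l\le j}S_l$ *for all $j$. In the convolution case this holds for every $\mu$.*

(b) $\sup_hG(h)=\|f\|_2^2\in(0,\infty]$.

(c) $cB\le\sigma\le CB$, *the values $0$ and $\infty$ included.*

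**Proof.** *Part (a), convolution case.* Among balls of a given radius, the centered one has the largest $K$-measure. Therefore $\int_{|z|\le r}K*K\le\int_{|z|\le r}K$, and
$$\int_{|z|\le r}L\ \ge\ \int_{|z|\le r}K\ \ge\ c\min(1,r^d). \tag{4}$$
Since $L$ is radial, polar coordinates give, for $x\ne0$,
$$\int_h^\infty t^{-d}L(x/t)\frac{dt}t=\frac{c_d}{|x|^d}\int_{|z|\le|x|/h}L\ \ge\ c\min(|x|^{-d},h^{-d})=cd\int_h^\infty t^{-d}1_{\{|x|\le t\}}\frac{dt}t .$$
Put $x=X_1-X_2$ and take expectations. By Lemma 1,
$$\int_h^\infty G(t)\frac{dt}t\ge c\int_h^\infty N(1/t)\frac{dt}t .$$
Taking $h=2^{-j}$ and using (3) proves (a).

*Part (a), wavelet case.* The projections $P_j$ extend to bounded maps from $L^1$ to $L^1\cap L^2$, and $P_jP_{j+1}=P_j$ persists by continuity. Thus (1) holds, and
$$S_j=G(2^{-j})=\|P_jf\|_2^2,\qquad s_j=\|\Pi_jf\|_2^2,\quad\text{where }\Pi_j=P_{j+1}-P_j .$$
We show that $S_j\ge cN_j$. By dilation we may take $j=0$. Let $g(x)=\int\Phi^a(x,y)f(y)\,dy$ with $a\ge1$. Then
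$$|g(x+z)-g(x)|\le\big((1+|z|/a)^{d+1}-1\big)g(x).$$
By the decay of $K$, it follows that $P_0g\ge g/2$ if $a$ is a large enough constant. Hence $\int gP_0f=\int fP_0g\ge Q(a)/2$. Also $\|g\|_2^2\le CQ(a)$, because $\Phi*\Phi\le C\Phi$. So $S_0\ge cQ(a)\ge cN_0$.

*Part (b).* If $f\in L^2$, then $G(h)=\|f\|_2^2-\|f_h-f\|_2^2$. Otherwise $N_j\to\infty$, and $S_j$ is unbounded by (a).

*Part (c), convolution case.* We may assume that $B$ or $\sigma$ is finite. Then $N_j=O(j^2)$, directly in the first case and by (a) in the second. The function $m=\hat L=1-(1-\hat K)^2$ satisfies
$$0\le1-m(\xi)\le C|\xi|,\qquad |m(\xi)|\le C\min(1,|\xi|^{-1}). \tag{5}$$
The first bound holds because $\int|x|^{1/2}K<\infty$. The second holds because the variation of $K(\cdot,y)$ is $2K(0,y)$, which is integrable in $y\in\mathbb R^{d-1}$.

Convolving $L$ with Gaussians of vanishing variance, and using dominated convergence on both sides of Parseval's formula, we get
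$$G(h)=\int m(h\xi)\,\nu(d\xi). \tag{6}$$
Let $e_j=\sum_l2^{-|l-j|}b_l$. By (5), $G(h)\le N_j+Ce_j$ for all $h\ge2^{-j}$, and $G(2^{-j})\ge N_j-Ce_j$. Hence
$$|S_j-N_j|\le C_0e_j . \tag{7}$$
This gives $s_j\le b_j+C_0(e_j+e_{j+1})$, and so $\sigma\le CB$.

For the converse, fix $\theta\in[3/4,1)$ with $5C_0(1-\theta)\le1/4$. Put $A_k=\sum_l\theta^{|l-k|}b_l$, which is finite since $N_j=O(j^2)$. By (7), for integers $r\ge1$,
$$N_{k+r}-N_{k-r}\le S_{k+r}-S_{k-r}+C_0(e_{k+r}+e_{k-r}).$$
Multiply by $(1-\theta)\theta^r$ and sum over $r$. The resulting coefficient of $b_l$ on the left, and of $s_l$ on the right, lies between $\theta^{|l-k|+1}$ and $\theta^{|l-k|}$. Moreover,
$$\sum_i\theta^{|i-k|}e_i\le A_k\sum_i(2\theta)^{-|i|}\le5A_k .$$
Thus $\theta A_k\le\sum_l\theta^{|l-k|}s_l+A_k/4$. It follows that $b_k\le A_k\le2\sum_l\theta^{|l-k|}s_l$, and so $B\le C\sigma$.

*Part (c), wavelet case.* This is the usual almost orthogonality argument for Besov spaces (Meyer, 1992). Let $\Delta_l$ be the Fourier projection onto $2^l<|\xi|\le2^{l+1}$. We claim that, as operators on $L^2$,
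$$\|\Delta_l\Pi_j\|=\|\Pi_j\Delta_l\|\le C2^{-\epsilon|l-j|}. \tag{8}$$
If $l\le j$ and $g=\Delta_lg$, then
$$\|P_jg-g\|_2\le C\int(1+|z|)^{-d-2}\|g(\cdot+2^{-j}z)-g\|_2\,dz\le C2^{l-j}\|g\|_2,$$
and likewise for $P_{j+1}$. This proves (8) for $l\le j$.

For $|t|\le1$, the $L^2$ norm of $\phi(\cdot+t)-\phi$ on the cube $k+[0,1]^d$ is at most $C\min(|t|^{2\epsilon},\Phi(k)^2)\le C|t|^\epsilon\Phi(k)$. By Young's inequality and dilation, every $g$ in the range of $P_{j+1}$ satisfies
$$\|g(\cdot+t)-g\|_2\le C(2^j|t|)^\epsilon\|g\|_2,\qquad |t|\le2^{-j-1}.$$
Squaring, averaging over $|t|\le2^{-l}$ and using Plancherel's theorem proves (8) for $l>j$.

Both $\Delta_l$ and $\Pi_j$ are bounded from $L^1$ to $L^2$. Approximate $f$ in $L^1$, first by its Gaussian convolutions and then by $P_Jf$. With (8) this gives, for $j,l\ge0$,
$$s_j^{1/2}\le C\sum_{i\in\mathbb Z}2^{-\epsilon|i-j|}b_i^{1/2},\qquad b_l^{1/2}\le\|\Delta_lP_0f\|_2+C\sum_{i\ge0}2^{-\epsilon|l-i|}s_i^{1/2}.$$
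Since $P_0f\in L^2$, part (c) follows. □

## 3. Bounds for the cross-validation criterion

Write $U_n(k)=\frac1{n(n-1)}\sum_{i\ne l}k(X_i,X_l)$. The cross-validation criterion and its unobservable counterpart are
$$CV_n(h)=\|f_{n,h}\|_2^2-2U_n(K_h),\qquad R_n(h)=\|f_{n,h}\|_2^2-\frac2n\sum_{i=1}^nf_h(X_i),$$
where
$$\|f_{n,h}\|_2^2=\frac1{n^2h^d}\sum_{i=1}^nD(X_i/h)+\Big(1-\frac1n\Big)U_n(K_h^*). \tag{9}$$
Let $\Gamma_n$ stand for either criterion. Almost surely it is positive for small $h$, and hence bounded below. Its infimum need not be attained, so we let $H_n$ be any random element of $\mathcal H$ with
$$\Gamma_n(H_n)\le\inf_{h\in\mathcal H}\Gamma_n(h)+\tau_n, \tag{10}$$
where $\tau_n\ge0$ are constants tending to zero. We compare $\Gamma_n$ with
$$M_n(h)=\frac{\rho(h)}{nh^d}-G(h).$$
Below, $\|\cdot\|_{(p)}$ is the $L^p$ norm of a random variable.

**Lemma 2.** *Let $k(x,y)$ be symmetric, and either nonnegative or positive definite. Put $k_1(x)=\int k(x,y)\,d\mu(y)$. Suppose that, for some $A,u>0$ and $\alpha\in(0,1]$,*
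$$|k|\le A,\qquad Ek\le Au,\qquad a:=\sup_x\int|k(x,y)|\,d\mu(y)\le Au^\alpha .$$
*Then, for $p\ge2$,*
$$\|U_n(k)-Ek\|_{(p)}+\Big\|\frac1n\sum_{i=1}^nk_1(X_i)-Ek\Big\|_{(p)}\le C_{p,A}\,n^{-\alpha/2}\Big(u+\frac1n\Big).$$

**Proof.** We use two standard bounds. For independent centered $\xi_i$ bounded by $M$, Bernstein's inequality gives
$$\Big\|\sum\xi_i\Big\|_{(p)}\le C_p\Big(\big(\textstyle\sum E\xi_i^2\big)^{1/2}+M\Big).$$
For martingale differences $\xi_i$, the inequality of Burkholder (1973) gives $\|\sum\xi_i\|_{(p)}^2\le C_p\sum\|\xi_i\|_{(p)}^2$.

We have $|k_1|\le a\le A$ and $\int k_1^2\,d\mu\le aEk$. The latter is clear if $k\ge0$. If $k$ is positive definite, it defines a positive operator $T$ on $L^2(\mu)$ with $\|T\|\le a$, by Schur's test, and $\|T1\|^2\le a\langle T1,1\rangle$. So the second norm in the statement is at most $C(\sqrt{au/n}+a/n)$.

By Hoeffding's decomposition, it remains to bound $U_n(k_2)$, where
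$$k_2(x,y)=k(x,y)-k_1(x)-k_1(y)+Ek.$$
Here $|k_2|\le4A$ and $\sup_x\int k_2(x,y)^2d\mu(y)\le Ca$. Conditioning on $X_l$ shows that the martingale difference $\sum_{i<l}k_2(X_i,X_l)$ has norm at most $C(\sqrt{na}+1)$. Hence $\|U_n(k_2)\|_{(p)}\le C(\sqrt a/n+n^{-3/2})$.

Altogether we obtain the bound
$$C\big(u^{(1+\alpha)/2}n^{-1/2}+u^{\alpha/2}n^{-1}+n^{-3/2}\big),$$
and each of the three terms in parentheses is at most $n^{-\alpha/2}(u+1/n)$. □

**Lemma 3.** *Let $E_{n,j}=\sup\{|\Gamma_n(h)-M_n(h)|:h\in\mathcal H,\ 2^{-j}\le h<2^{1-j}\}$. For $p\ge5$ and all $j\in\mathbb Z$,*
$$\|E_{n,j}\|_{(p)}\le C_p\,n^{-1/5}\big(N_j+2^{jd}/n\big).$$

**Proof.** By Lemma 1, Lemma 2 applies with $u=Q(2^{-j})\asymp2^{-jd}N_j$ and $\alpha=1/2$ to every symmetric $k$ with $0\le k\le C\Phi^{2^{-j}}$.

In the wavelet case only one $h$ is involved. Apply Lemma 2 to the positive and negative parts of $h^dK_h$. The first term of (9) differs from its mean by at most $Cn^{-3/2}2^{jd}$ in norm.

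In the convolution case the first term of (9) is deterministic. For $k=K$ or $k=K*K$, the kernel $k^h$ is nondecreasing in $h$. Divide $[2^{-j},2^{1-j})$ into at most $n^{1/4}+1$ intervals, possibly single points, on each of which $Ek^h$ varies by at most $Cun^{-1/4}$. On each interval, bracket $k^h$ between its pointwise infimum and supremum. By monotone convergence, the means of these two kernels differ by at most $Cun^{-1/4}$. Lemma 2 applies to both, and taking the maximum over the intervals costs a factor $Cn^{1/(4p)}\le Cn^{1/20}$.

In both cases the factor $1-1/n$ in (9) adds an error of at most $CN_j/n$. □

**Lemma 4.** (a) *Almost surely, $\sup_{h\ge\delta}|\Gamma_n(h)+G(h)|\to0$ for every $\delta>0$. Consequently,*
$$\limsup_n\Gamma_n(H_n)\le-\sup_hG(h)<0. \tag{11}$$

(b) *Suppose $Q(h)=O(h^\gamma)$ as $h\to0$, for some $\gamma>0$. Then almost surely, for all large $n$, we have $H_n\ge n^{-3/\gamma}$ and*
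$$|\Gamma_n(h)-M_n(h)|\le Cn^{-1/6}\Big(1+N(1/h)+\frac1{nh^d}\Big)\quad\text{for all }h\ge n^{-3/\gamma}. \tag{12}$$

**Proof.** By Lemma 3 and (3), $\|\sum_{j\le J}E_{n,j}\|_{(p)}\le C_{p,J}\,n^{-1/5}$. Apart from the indices $j\le0$, only $O(\log n)$ indices occur in (12). So the convergence in (a) and the bound (12) follow from Markov's inequality with large $p$ and the Borel–Cantelli lemma. Theorem 1(a) shows that $\sup G>0$.

Let $h_0=n^{-3/\gamma}$. For all $h\le h_0$ we have $h^d\Gamma_n(h)\ge c/n-CY_n$, where
$$Y_n=U_n(\Phi^{h_0})+\frac1n\sum_{i=1}^n\int\Phi^{h_0}(X_i,y)\,d\mu(y).$$
Since $EY_n=O(n^{-3})$, almost surely $nY_n\to0$. Thus $\Gamma_n>0$ on $h\le h_0$ for large $n$, and (11) excludes these values of $h$. □

## 4. The consistency theorem

In this section $\mu$ has a density $f$, and $J_n(h)=\|f_{n,h}-f\|_1$. In the convolution case, for $0<\lambda<\infty$, let $Z_x=\lambda^{-1}\sum_zK(z)$, where $z$ runs over a Poisson process on $\mathbb R^d$ of constant intensity $\lambda f(x)$. Put
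$$\Lambda(\lambda)=2\int E(f(x)-Z_x)_+\,dx,\qquad \Lambda(0)=2 .$$
When $f(x)>0$, the variable $Z_x$ is nonnegative and nondegenerate, with mean $f(x)$. Hence $0<\Lambda(\lambda)<2$ for $\lambda>0$.

The next lemma is a variant of results of Devroye (1983) and of Devroye and Penrod (1984).

**Lemma 5.** *With probability one, the following hold along every subsequence of the integers and for every bounded sequence $h_n\in\mathcal H$.*

(a) *If $nh_n^d\to\infty$, then $\|f_{n,h_n}-f_{h_n}\|_1\to0$.*

(b) *If $nh_n^d\to\lambda<\infty$, then $\liminf J_n(h_n)>0$. In the convolution case, $J_n(h_n)\to\Lambda(\lambda)$.*

**Proof.** Suppose first that $nh_n^d\to0$. For fixed $r$, the union of the balls of radius $rh_n$ about the sample points has Lebesgue measure tending to zero, so its $\mu$-measure also tends to zero. Outside this union, $|f_{n,h_n}|$ has integral at most $C/r$. Since $\int f_{n,h}=1$, we get $\liminf J_n(h_n)\ge2$. In the convolution case $J_n\le2$, so the limit is $2$.

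In the remaining cases $h_n\in[n^{-2},n]$ eventually. Changing one observation changes $J_n(h)$ and $\|f_{n,h}-f_h\|_1$ by at most $C/n$. By McDiarmid (1989), each deviates from its mean by more than $\eta$ with probability at most $2e^{-cn\eta^2}$. Therefore the deviations tend to zero almost surely, uniformly over $h\in\mathcal H\cap[n^{-2},n]$. In the convolution case we use here a geometric grid of ratio $1+1/n$ and the continuity of dilations in $L^1$. It thus suffices to consider expectations along deterministic sequences $h=h_n$.

For (a), let $g=h^{-d}\Phi(\cdot/h)*f$. Then
$$E|f_{n,h}-f_h|\le C\min\big(g,\,(g/(nh^d))^{1/2}\big).$$
Use the second bound on a large ball and the first outside it.

For (b) with $\lambda>0$, let $x$ be a Lebesgue point of $f$ with $f(x)>0$. Then $f_h(x)\to f(x)$ and
$$\operatorname{Var}f_{n,h}(x)=\lambda^{-1}D(x/h)f(x)+o(1).$$
The summands of $f_{n,h}(x)$ are uniformly bounded, so its fourth central moments are bounded. Hölder's inequality gives $\liminf E|f_{n,h}(x)-f(x)|>0$, and Fatou's lemma gives $\liminf EJ_n(h)>0$.

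In the convolution case we have moreover, for $t>0$,
$$Ee^{-tf_{n,h}(x)}=\Big(1-h^d\int\big(1-e^{-tK(z)/(nh^d)}\big)f(x-hz)\,dz\Big)^n\to Ee^{-tZ_x}.$$
By dominated convergence, $EJ_n(h)=2\int E(f-f_{n,h})_+\to\Lambda(\lambda)$. □

**Lemma 6.** *With probability one, every sequence $h_n\in\mathcal H$ with $\limsup\Gamma_n(h_n)\le-\sup G$ is bounded and satisfies $\|f_{h_n}-f\|_1\to0$. If $f\notin L^2$, it also tends to zero.*

**Proof.** Pass to a subsequence on which $h_n\to h_0\in[0,\infty]$. If $h_0=0$, the conclusions are immediate. Otherwise Lemma 4(a) and Theorem 1(b) give $G(h_n)\to\|f\|_2^2>0$. By (3), $h_0<\infty$ and $f\in L^2$. Then $\|f_{h_n}-f\|_2\to0$. Since $f_{h_n}\to f_{h_0}$ in $L^1$, we conclude that $f_{h_0}=f$. □

**Theorem 2.** *Let $f$ be any density on $\mathbb R^d$. In the convolution case or the wavelet case, let $H_n$ satisfy (10) with $\Gamma_n=CV_n$ or $\Gamma_n=R_n$. Then*
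$$cB\le\limsup_{n\to\infty}\frac1{nH_n^d}\le CB\quad\text{a.s.}, \tag{13}$$
*where $c,C>0$ depend only on the kernel. The following are equivalent:*

(i) $\|f_{n,H_n}-f\|_1\to0$ *almost surely;*

(ii) $\|f_{n,H_n}-f\|_1\to0$ *in probability;*

(iii) *$f$ satisfies (2).*

*In the convolution case, $\limsup\|f_{n,H_n}-f\|_1$ almost surely lies in $(0,2)$ if $0<B<\infty$, and equals $2$ if $B=\infty$.*

**Proof.** Write $v_n=1/(nH_n^d)$. By Theorem 1(c), we may replace $B$ by $\sigma$ in (13).

*Upper bound.* Assume $\sigma<\infty$. Then $N_j=O(j^2)$, and Lemma 4(b) applies with $\gamma=1/2$. Almost surely, $H_n\ge n^{-6}$ eventually, and
$$\Gamma_n(h)=M_n(h)+o(1)\Big(1+\frac1{nh^d}\Big)\quad\text{uniformly in }h\ge n^{-6}. \tag{14}$$
Fix such an outcome, and a subsequence on which $v_n$ is bounded away from zero. Define $j$ by $2^{-j}\le H_n<2^{1-j}$, so that $j\to\infty$. Fix an integer $q$ with $2^{(q-1)d}\ge2\sup D/\inf D$. Choose $h'\ge2^{q-j}$ in $\mathcal H$ with $G(h')\ge S_{j-q}-1/n$.

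Then $\rho(h')/(nh'^d)\le\rho(H_n)v_n/2$. Comparing $H_n$ with $h'$ by means of (10) and (14) gives
$$\tfrac12\rho(H_n)v_n\le S_j-S_{j-q}+o(1)(1+v_n).$$
Hence $\limsup v_n\le C\sigma$.

*Lower bound.* Assume $\sigma>0$. When $s_j>0$, put
$$n(j)=\big\lceil4(\sup D)\,2^{(j+1)d}/s_j\big\rceil .$$
Since $s_j\le CN_j=o(2^{jd})$, we have $n(j)\to\infty$. We claim that there is a sequence of indices $j\to\infty$ along which
$$s_j\to\sigma\qquad\text{and}\qquad n(j)^{-1/5}\sum_{l\le j+1}N_l=o(s_j). \tag{15}$$

Suppose first that $S_j=O(2^{j/10})$. By Theorem 1(a), the sum in (15) is $O(2^{j/10})$, while $n(j)^{-1/5}=O(2^{-9j/50})$. So any sequence with $s_j\to\sigma$ will do.

Otherwise $2^{-l/10}S_l$ is unbounded as $l\to\infty$, and it is bounded as $l\to-\infty$. Take the indices $j$ for which its maximum over $l\le j+1$ is attained at $j+1$. For these, $s_j\ge(1-2^{-1/10})S_{j+1}\to\infty=\sigma$, and Theorem 1(a) bounds the sum in (15) by $CS_{j+1}\le Cs_j$. This proves the claim.

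Let $j$ run through this sequence and put $n=n(j)$. There is $h'\ge2^{-j-1}$ in $\mathcal H$ with $G(h')\ge S_j+3s_j/4$. Thus
$$M_n(h')\le-S_j-s_j/2,\qquad\text{whereas}\qquad M_n(h)\ge-S_j\quad\text{for all }h\ge2^{-j}.$$
By Lemma 3 and (15), the expectation of $\sum_{l\le j+1}E_{n,l}$ is $o(s_j)$. So, with probability tending to one, $H_n<2^{-j}$, and then $v_n\ge cs_j$. After thinning, we obtain a deterministic sequence $n_k\to\infty$ with
$$\liminf_kv_{n_k}\ge c\sigma\quad\text{a.s.} \tag{16}$$
This completes the proof of (13).

*The equivalences.* If $B=0$, then $nH_n^d\to\infty$ almost surely, and (i) follows from (11) and Lemmas 5(a) and 6. Clearly (i) implies (ii). If $B>0$, then (16) and Lemma 5(b) give $\liminf_kJ_{n_k}(H_{n_k})>0$ almost surely, so (ii) fails.

Finally, consider the convolution case. If $B=\infty$, then $J_{n_k}(H_{n_k})\to\Lambda(0)=2$. If $B<\infty$, all limit points of $nH_n^d$ lie in $(0,\infty]$. Every limit point of $J_n(H_n)$ is then either $0$ or some $\Lambda(\lambda)<2$. □

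**Corollary 1.** *In the setting of Theorem 2:*

(a) *Cross-validation is consistent for every density in $L^2(\mathbb R^d)$.*

(b) *For a nonincreasing density on $(0,\infty)$, it is consistent if and only if $x^{1/2}f(x)\to0$ as $x\downarrow0$.*

(c) *It is inconsistent for every density on $\mathbb R$ that exceeds a positive multiple of $|x-x_0|^{-1/2}$ on a one-sided neighborhood of some point $x_0$.*

**Proof.** In (a), $\sum b_j<\infty$.

In (b), write $f=\int1_{(0,t)}\,\omega(dt)$ a.e., with $\omega$ a positive measure. For $\xi>0$,
$$|\hat f(\xi)|\le\int\min(t,2/\xi)\,\omega(dt)=\int_0^{2/\xi}f,\qquad \operatorname{Im}\hat f(\xi)=\int\frac{1-\cos t\xi}{\xi}\,\omega(dt).$$
If $x^{1/2}f(x)\to0$, the first formula gives $|\hat f(\xi)|^2=o(1/\xi)$, so $B=0$. The average of $1-\cos t\xi$ over $\xi\in[r,2r]$ is at least $1/2$ when $t\ge4/r$. Hence the second formula and the Cauchy–Schwarz inequality give
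$$b_j\ge c\,2^{-j}f(5\cdot2^{-j})^2. \tag{17}$$
By monotonicity, $B=0$ therefore implies $x^{1/2}f(x)\to0$.

In (c), after a translation and a reflection, $f$ dominates a multiple of a density $f_0$ proportional to $x^{-1/2}1_{(0,\delta)}$. By (17), $\liminf N_j/j>0$ for $f_0$. Since $Q$ is monotone in the measure, Lemma 1 gives the same for $f$. Thus $B>0$. □

For instance, the density proportional to $(x\log(1/x))^{-1/2}$ on $(0,1/e)$ is not in $L^2$, and cross-validation is consistent for it. On the other hand, part (c) applies to any density of the form law$(g(Y))$, where $g$ is $C^2$ and has a nondegenerate critical point near which the density of $Y$ is bounded below.

One constraint removes the inconsistency, and on $L^2$ it is eventually inactive.

**Theorem 3.** *In the convolution case or the wavelet case, let $\tilde H_n$ minimize $CV_n$, up to $\tau_n$, over*
$$\mathcal A_n=\{h\in\mathcal H:\ \|f_{n,h}\|_2^2\le nh^d\}.$$
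*Then $\|f_{n,\tilde H_n}-f\|_1\to0$ almost surely for every density $f$. If $f\in L^2$, then almost surely the unrestricted cross-validation choice $H_n$ belongs to $\mathcal A_n$ for all large $n$.*

**Proof.** Let $f\in L^2$. Then $nH_n^d\to\infty$, and (14) holds for both criteria. By (11),
$$\|f_{n,H_n}-f\|_2^2=R_n(H_n)+\|f\|_2^2=CV_n(H_n)+\|f\|_2^2+o(1)\to0 .$$
So $H_n\in\mathcal A_n$ eventually. From then on $\tilde H_n$ satisfies (10) with $2\tau_n$, and the pathwise proof that (iii) implies (i) applies to it.

Let $f\notin L^2$. Each fixed $h$ lies in $\mathcal A_n$ for large $n$, because $\|f_{n,h}\|_2^2\le Ch^{-d}$. Lemmas 4(a) and 6 therefore give $\tilde H_n\to0$. For continuous $g$ of compact support, $\int K_h(x,y)g(x)\,dx\to g(y)$ uniformly as $h\to0$. By the almost sure weak convergence of the empirical measure, $\int gf_{n,\tilde H_n}\to\int gf$ for all such $g$.

As $f\notin L^2$, this forces $\|f_{n,\tilde H_n}\|_2\to\infty$. The constraint then gives $n\tilde H_n^d\to\infty$, and Lemma 5(a) finishes the proof. □

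## 5. The size of the selected bandwidth

When the energy grows regularly, (13) can be replaced by exact limits.

**Theorem 4.** *Let $H_n$ satisfy (10). The following hold almost surely.*

(a) *In the convolution case, suppose $\mu$ has a density and $N(tr)-N(r)\to\beta\log t$ as $r\to\infty$, for all $t>0$, where $0<\beta<\infty$. Then*
$$nH_n^d\to\lambda:=d\rho/\beta\qquad\text{and}\qquad\|f_{n,H_n}-f\|_1\to\Lambda(\lambda)\in(0,2).$$

(b) *In the convolution case, suppose $F(r)=\Pr(|X_1-X_2|\le r)$ is regularly varying at $0$ with index $\delta\in(0,d)$. No density is required. Write $L(x)=\ell(|x|)$. Then*
$$nF(H_n)\to\frac{d\rho}{(d-\delta)\kappa},\qquad\text{where }\kappa=\delta\int_0^\infty\ell(r)r^{\delta-1}dr>0.$$

(c) *In the wavelet case, suppose $\|P_{j+1}f-P_jf\|_2^2\to\beta\in(0,\infty)$. Then the set of limit points of $1/(nH_n^d)$ is the interval $[\beta/(2^d-1),\ 2^d\beta/(2^d-1)]$.*

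**Proof.** (a) The measures $dN(r/h)$ on $(0,\infty)$ converge vaguely to $\beta\,dr/r$ as $h\to0$, and their masses on dyadic intervals are uniformly bounded. Regard $m$ as a function of $|\xi|$. By (5), (6) and Frullani's integral,
$$G(th)-G(h)\to\beta\int_0^\infty\big(m(tr)-m(r)\big)\frac{dr}r=-\beta\log t .$$
We have $H_n\to0$ by Lemma 6, and $v_n=1/(nH_n^d)$ is bounded by (13). Let $v$ be a limit point of $v_n$. Comparing $H_n$ with $tH_n$ in (14) gives
$$\rho v(t^{-d}-1)+\beta\log t\ge0\quad\text{for all }t>0.$$
The derivative at $t=1$ must vanish, so $v=\beta/(d\rho)$. Lemma 5(b) gives the limit of the error.

(b) The function $|x|^{\delta-d}$ is a mixture of indicators of centered balls, so $\kappa>0$ by (4). Lemma 1 gives $F\asymp Q$ and $F(hr)\le Cr^dF(h)$ for $r\ge1$. Since $\ell$ is continuous almost everywhere and $|\ell(r)|\le C(1+r)^{-d-1}$,
$$\frac{h^dG(h)}{F(h)}=\int\ell(r)\,\frac{dF(hr)}{F(h)}\to\kappa .$$
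Thus $G$ is regularly varying at $0$ with index $\delta-d<0$, and $N(1/h)=O(G(h))$.

By Lemma 4(a), $H_n\to0$. Lemma 4(b) applies with $\gamma=\delta/2$, and (11) and (12) give $v_n=O(G(H_n))$. In particular $nF(H_n)$ is bounded below, so $tH_n$ eventually lies in the range of (12), for each fixed $t>0$.

Let $y$ be a limit point of $\rho v_n/G(H_n)$. Along the corresponding subsequence,
$$\Gamma_n(tH_n)/G(H_n)\to yt^{-d}-t^{\delta-d}.$$
This limit must be minimal at $t=1$, so $y=(d-\delta)/d$. That is the assertion.

(c) Lemma 1 of Giné and Madych (2014) states that $\int P(tx)g(x)\,dx\to0$ as $t\to\infty$, whenever $g\in L^1(\mathbb R)$ and $P$ is bounded and periodic with mean zero. The diagonal $D$ is a tensor product of bounded periodic functions of mean one, and tensor products span a dense subspace of $L^1(\mathbb R^d)$. Hence $\rho(2^{-j})\to1$, and
$$M_n(2^{-j-1})-M_n(2^{-j})=(2^d-1+o(1))\,2^{jd}/n-s_j .$$
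Again $H_n\to0$ and $v_n$ is bounded. Comparing $H_n$ with $H_n/2$ and with $2H_n$ in (14) places all limit points in the stated interval.

If $v$ is interior to that interval, no other number $2^{kd}v$, $k\in\mathbb Z$, belongs to it. So $v_n\to v$ along $n=\lfloor2^{jd}/v\rfloor$. The set of limit points is closed, which gives the endpoints. □

For the $\chi_1^2$ density, $|\hat f(\xi)|^2=(1+4\xi^2)^{-1/2}$, so (a) holds with $\beta=1/(2\pi)$. The standard Gaussian kernel has $\rho=1/(2\sqrt\pi)$, which gives $nH_n\to\sqrt\pi$. For the arcsine density on $(-1,1)$, $\hat f$ is the Bessel function of order zero and $\beta=1/\pi^2$.

Part (b) covers laws with a continuous density on a compact smooth submanifold of dimension $\delta$. For these $H_n$ is of order $n^{-1/\delta}$, the distance between neighboring sample points.

For the Gaussian kernel the bandwidth can be located with no regularity at all. For $t\ge1$, let $h(t)$ be any minimizer of $M_t(h)=\rho/(th^d)-G(h)$. Minimizers of $M_t$, and almost surely of $CV_n$, exist. Indeed, both functions are continuous, tend to $+\infty$ at $0$, and tend to $0$ from below at $\infty$.

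**Theorem 5.** *Let $K$ be the standard Gaussian density and let $H_n$ minimize $CV_n$. There are $n_0$ and $C$, depending only on $d$, such that for every atomless law $\mu$ and all $n\ge n_0$,*
$$\Pr\Big\{h\big(n+n^{29/30}\big)\le H_n\le h\big(n-n^{29/30}\big)\Big\}\ge1-Cn^{-2}.$$
*If $\mu$ has a density with $b_j\to\infty$, then $\|f_{n,H_n}-f\|_1\to2$ almost surely.*

**Proof.** Put $W(x)=d\cdot L(x)+x\cdot\nabla L(x)$. Then
$$\hat W(\xi)=2|\xi|^2e^{-|\xi|^2/2}\big(1-e^{-|\xi|^2/2}\big)\ge0,$$
$$w(h):=EW^h=-h^{d+1}G'(h)=h^d\int\hat W(h\xi)\,\nu(d\xi).$$
We split the frequencies at $\eta/h$, as in the proof of the inequality of Nash (1958). For $0<\eta\le1$ this gives
$$h^dN(1/h)\le C\eta^d+C\eta^{-4}w(h).$$
Hence $Q\le Cw^{1/5}$. Differentiating the criterion gives
$$\big|h^{d+1}CV_n'(h)+d\rho/n-U_n(W^h)\big|\le Cn^{-1}U_n(\Phi^h). \tag{18}$$

The function $Q$ increases continuously from $0$ to $1$. Choose $0=h_0<h_1<\dots<h_{n^2}=\infty$ with $Q(h_i)=i/n^2$, using the conventions $\Phi^0=0$, $\Phi^\infty=1$ and $W^\infty=W(0)$. Let $g_i=\Phi^{h_i}-\Phi^{h_{i-1}}$, so that $g_i\ge0$ and $Eg_i=n^{-2}$. The radial derivative of $W$ is dominated in absolute value by a multiple of that of $\Phi$. Therefore
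$$|W^h-W^{h_i}|\le Cg_i\qquad\text{for }h_{i-1}<h\le h_i .$$

Apply Lemma 2 to the positive definite kernel $W^{h_i}$ and to $g_i$, with $u=w(h_i)+n^{-2}$ and $\alpha=1/10$. This is allowed by Lemma 1, since $Q^{1/2}\le Cw^{1/10}$. Apply it also to $\Phi^{h_i}$, with $u=Q(h_i)$ and $\alpha=1/2$, and note that $Q/n\le Cn^{-1/5}(w+1/n)$.

Now use Markov's inequality with $p=400$, a union bound over $i$, and (18). With probability at least $1-Cn^{-2}$,
$$\big|h^{d+1}CV_n'(h)-w(h)+d\rho/n\big|\le\eta_n\big(w(h)+d\rho/n\big)\quad\text{for all }h>0, \tag{19}$$
where $\eta_n=Cn^{-1/25}$.

Let $t_\pm=n\pm n^{29/30}$. Since $h^{d+1}M_t'(h)=w(h)-d\rho/t$, inequality (19) implies, for $n\ge n_0$,
$$(1-\eta_n)M_{t_-}'<CV_n'<(1+\eta_n)M_{t_+}' .$$
Integrating the first inequality gives $CV_n(h)>CV_n(h(t_-))$ for $h>h(t_-)$. Integrating the second gives $CV_n(h)>CV_n(h(t_+))$ for $h<h(t_+)$. This proves the first assertion.

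For the second, $H_n\to0$ by Lemma 6. Since $CV_n'(H_n)=0$, inequality (19) gives $w(H_n)\le C/n$ for all large $n$, almost surely. On the other hand, $w(h)\ge ch^db_j$ for $2^{-j}\le h<2^{1-j}$. Hence $nH_n^d\to0$, and Lemma 5(b) applies. □

By (17), the last assertion covers every nonincreasing density on $(0,\infty)$ with $x^{1/2}f(x)\to\infty$ as $x\downarrow0$. For the Gaussian kernel, this replaces the exponent $3/4$ of Devroye (1989) by $1/2$ and shows that the error tends almost surely to its largest possible value. By Corollary 1(b), the exponent cannot be lowered further.
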